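# The price of extremizing: minimax rates for learning products of calibrated experts

Claude

*Autonomous unpublished manuscript*

## Abstract

Probabilistic forecasts are often combined by raising them to nonnegative powers and multiplying them. When the powers sum to more than one, the combination is called extremized. Extremizing is useful when the experts hold different information, but the existing guarantee for learning the powers from calibrated experts covers only powers that sum to one. We determine the minimax rate, up to logarithmic factors, for every compact convex set of nonnegative powers, in both online and statistical learning. The regret over $T$ rounds is of order $T^{\beta/(2\beta+1)}$. For sets of dimension at least two, $\beta$ is the largest total weight in the set. For segments, it also depends on where the line through the segment leaves the orthant. A single algorithm attains the optimal rate for all caps on the total weight at once. Finally, we show that negative weights cannot be learned in general, whereas dividing out a common prior leaves the rates of extremized pools unchanged.

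## 1 Introduction

A logarithmic pool combines forecasts $p^1,\dots,p^m$ into the distribution proportional to $\prod_i (p^i)^{w_i}$. It appears as logit averaging in ensembles and as the product of experts [9]. The appropriate total weight depends on how much information the experts share. Identical experts call for total weight one. With a uniform prior and conditionally independent signals, Bayes' rule gives each expert weight one. Forecast aggregators therefore often use a total weight above one, which is called extremizing [1, 13].

The weights must be learned from data, and the unbounded log loss makes this impossible for arbitrary forecasts. Neyman and Roughgarden [11] showed that it becomes possible when each expert is calibrated. They obtained regret $O(\sqrt T\ln T)$ for weights in the probability simplex. Their result leaves open what it costs to learn an extremized pool, and how this cost depends on which weights are left free.

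We answer both questions. The upper bounds retain the Jensen gap that is discarded when the loss is linearized. The lower bounds show that calibration offers essentially no protection beyond one exponential moment. The paper makes three contributions.

1. We find the minimax exponent for every compact convex set of nonnegative weights. The upper bounds hold against adaptive adversaries, and the lower bounds hold for i.i.d. data.
2. We give one algorithm that is optimal, up to logarithmic factors, for all caps on the total weight simultaneously.
3. We show that calibration alone does not suffice for learning negative weights, and that a negative weight on a common prior is an exception.

## 2 Background

This section fixes the model and the two learning problems.

### 2.1 Logarithmic pools and calibration

There are $m$ experts and $n\ge2$ outcomes. Expert $i$ reports a distribution $p^i$ with positive entries, and the outcome is $Y$. For $w\in\mathbb R^m$, the pool and its loss are

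$$p_w(y)=\frac{\prod_i p^i(y)^{w_i}}{\sum_{y'}\prod_i p^i(y')^{w_i}},\qquad \ell(w)=-\ln p_w(Y).$$

The loss is nonnegative, smooth and convex in $w$. A joint law of $(p^1,\dots,p^m,Y)$ is *calibrated* if $\Pr(Y=y\mid p^i)=p^i(y)$ for all $i,y$. The dependence between experts is unrestricted. Mixtures of calibrated laws are calibrated.

### 2.2 Online and statistical learning

Let $W\subset\mathbb R^m$ be nonempty, compact and convex. We use the protocol of [11] with $W$ in place of the simplex. In round $t\le T$, the learner chooses $w_t\in W$. The adversary then chooses a calibrated law, from which the reports and the outcome are drawn and revealed. We write $\mathbb E_t$ for the expectation over this draw. The minimax regret is

$$\mathcal R_T(W)=\inf_{\text{learner}}\ \sup_{\text{adversary}}\ \mathbb E\Big[\sum_{t=1}^T\ell_t(w_t)-\min_{u\in W}\sum_{t=1}^T\ell_t(u)\Big].$$

In the statistical problem, an estimator $\hat w\in W$ is computed from $T$ independent draws of a calibrated law $P$. With $F_P(w)=\mathbb E_P\ell(w)$, the minimax excess risk is

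$$\mathcal E_T(W)=\inf_{\hat w}\sup_P\Big(\mathbb E F_P(\hat w)-\min_W F_P\Big).$$

Averaging the iterates of an online learner gives, by convexity,

$$T\,\mathcal E_T(W)\le\mathcal R_T(W).\tag{1}$$

The horizon $T\ge3$ is known, and learners may randomize. Constants $c,C$ and asymptotic notation may depend on $m,n,W$, but not on $T$.

## 3 Method

We first state the classification, and then give the algorithms and lower bounds behind it.

### 3.1 The minimax exponent

For $W\subset\mathbb R_+^m$ with affine hull $\operatorname{aff}W$, define

$$B=\max_{w\in W}\|w\|_1,\qquad b=\min\{\|w\|_1:w\in\operatorname{aff}W\cap\mathbb R^m_+\},$$

and

$$\beta(W)=\begin{cases}0&\text{if $W$ is a point or lies on a coordinate axis},\\ \operatorname{median}\{b,1,B\}&\text{if $W$ is any other segment},\\ B&\text{if }\dim W\ge2.\end{cases}$$

Write $\gamma(x)=x/(2x+1)$.

**Theorem 1.** *Let $W\subset\mathbb R_+^m$ be compact and convex, and let $\beta=\beta(W)$. If $\beta=0$, then $\mathcal R_T(W)=O(\ln T)$. If $\beta>0$, then for all large $T$,*

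$$c\,\frac{T^{\gamma(\beta)}}{\ln^3T}\ \le\ T\,\mathcal E_T(W)\ \le\ \mathcal R_T(W)\ \le\ C\,T^{\gamma(\beta)}\ln^2T.$$

*Proof sketch.* Theorems 2 and 3 give the upper bound, and Theorem 4 gives the lower bound. Appendix A.5 assembles them and treats $\beta=0$. □

**Remark 1.** Every exponent in $(0,1/2)$ occurs. For a segment, the exponent can be determined by a pool that does not belong to $W$.

### 3.2 A second-order Jensen inequality and the general upper bound

Fix one round and two weight vectors $w,u$. Put

$$f(u)=\ell(w)-\ell(u),\qquad r(u)=\nabla\ell(w)\cdot(w-u),\qquad \Gamma(u)=r(u)-f(u),\qquad \pi=p_w(Y).$$

**Lemma 1.** *We have $\Gamma(u)\ge \pi f(u)^2/(2+|f(u)|)$. In particular, if $|f(u)|\le L$ and $L\ge1$, then*

$$\Gamma(u)\ge \frac{\pi f(u)^2}{3L}.\tag{2}$$

*Proof.* Let $D(y)=\ln(p_u(y)/p_w(y))$. Differentiating the log normalizer shows that $\Gamma(u)=-\mathbb E_{p_w}D$. Since $\mathbb E_{p_w}e^D=1$, this is a Jensen gap:

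$$\Gamma(u)=\ln\mathbb E_{p_w}e^D-\mathbb E_{p_w}D=\mathbb E_{p_w}[e^D-1-D].$$

For every real $z$ we have $e^z-1-z\ge z^2/(2+|z|)$. This is clear for $z\ge0$, and for $z=-s<0$ it is equivalent to $\tanh(s/2)\le s/2$. Keep only the term $y=Y$, where $D(Y)=f(u)$. □

**Remark 2.** Bounding the Jensen gap from below by a weighted quadratic in the log losses is the technique of Futami et al. [6, Theorem 3]. Their weight involves the largest value of the random variable. Lemma 1 uses the pool's probability of the realized outcome, which calibration controls.

To make this control explicit, let $A_t=\max_i\ln(1/p_t^i(Y_t))$. Appendix A.1 shows that

$$\mathbb E_te^{A_t}\le mn,\qquad 0\le\ell_t(w)\le\ln n+\|w\|_1A_t\quad(w\in\mathbb R^m_+).\tag{3}$$

Call round $t$ *regular* if $A_t\le\ln(mnT)$. Set $\bar\ell_t=\ell_t$ in regular rounds and $\bar\ell_t=0$ otherwise. On $W$ we have $0\le\bar\ell_t\le L$, where

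$$L=1+\ln n+B\ln(mnT).$$

Let $\bar R_t(u)=\sum_{s\le t}(\bar\ell_s(w_s)-\bar\ell_s(u))$, and let $\mu$ be the uniform distribution on $W$ within its affine hull.

The first algorithm also receives reference weights $\tilde w_t\in W$ that depend only on the past. They are needed in Section 3.5, and elsewhere any constant reference will do. Set

$$\kappa=\frac{(mT)^{-\gamma(B)}}{3n},\qquad \eta=\frac\kappa L,$$

$$V_t=\exp\Big(\eta\sum_{s\le t}\big(\bar\ell_s(w_s)-\bar\ell_s(\tilde w_s)\big)\Big),\qquad \rho_t(du)=\eta\Big(1-\frac1T\Big)^te^{\eta\bar R_t(u)}\mu(du).$$

The algorithm plays the mean $w_t$ of the probability measure proportional to $V_{t-1}\delta_{\tilde w_t}+\rho_{t-1}$.

**Theorem 2.** *If $B>0$, this algorithm satisfies*

$$\mathbb E\sum_{t\le T}\big(\bar\ell_t(w_t)-\bar\ell_t(\tilde w_t)\big)\le1,\qquad \mathbb E\max_{u\in W}\bar R_T(u)\le L+\frac1\eta\ln\frac{8T^m}{\eta}.\tag{4}$$

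*Its expected regret is $O(T^{\gamma(B)}\ln^2T)$.*

*Proof sketch.* By (2), the Jensen gap cancels the second-order term of exponential weights unless $\pi<3\kappa$. By (3), that event has probability $O(\kappa^{1/B})$. The expected relative growth of the potential is therefore $O(\kappa^{2+1/B})=O(1/T)$ per round. Appendix A.2 has the details. □

### 3.3 One-parameter families

Suppose that $W$ is a segment with $b<B$. We can write

$$W=\{w^0+\theta v:\theta\in I\},\qquad w^0\in\mathbb R_+^m,\quad\|w^0\|_1=b,\quad \textstyle\sum_iv_i=1,\quad I\subset[0,\infty).\tag{5}$$

If the loss is decreasing at the played parameter, it is at most the loss of $w^0$. Such rounds obey the tail bound for total weight $b$ rather than $B$. We therefore bias the prediction so that all second-order cost falls on these rounds.

Set $\beta'=\max\{b,1\}$, $\kappa=(mT)^{-\gamma(\beta')}/(3n)$, $\eta=\kappa/L$ and $\psi(z)=z+\kappa|z|$. Identify $W$ with $I$, and play the solution $\theta_t$ of

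$$\int\psi(\theta_t-\theta)\,e^{\eta\bar R_{t-1}(\theta)}\mu(d\theta)=0.\tag{6}$$

The left side is continuous and strictly increasing in $\theta_t$, and it changes sign on $I$. Thus the solution is unique and lies in $I$. It is an expectile [10] of the exponential weights distribution.

**Theorem 3.** *This algorithm has expected regret $O(T^{\gamma(\beta')}\ln^2T)$.*

*Proof sketch.* Equation (6) prevents the potential from growing when the derivative of the loss is nonnegative. In the other rounds, we combine (2) with (3) at $w^0$. See Appendix A.3. □

### 3.4 Lower bounds

**Theorem 4.** *If $\beta=\beta(W)>0$, then $\mathcal E_T(W)\ge c\,T^{\gamma(\beta)-1}/\ln^3T$ for all large $T$.*

*Proof sketch.* A logistic regression instance with a bounded exponential moment can be completed to a calibrated law. We repair each expert's calibration on extra draws in which another expert almost knows the outcome, so the repair adds almost no loss. We then use draws of probability about $\varepsilon$ in which all experts give the outcome probability about $\varepsilon$. The loss is nearly linear on these draws. The exponent depends on how much curvature is needed to cancel their mean slope. See Appendix A.4. □

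### 3.5 Unknown caps, negative weights and priors

In practice, the appropriate amount of extremizing is unknown. Let $W_B=\{w\in\mathbb R_+^m:\|w\|_1\le B\}$.

**Theorem 5.** *There is a learner, playing in $\mathbb R^m_+$ and depending only on $m,n,T$, whose expected regret against $W_B$ is at most $C(m,n,B)\,T^{\gamma(B)}\ln^2T$ for every $B>0$.*

*Proof sketch.* Run the algorithm of Theorem 2 for an increasing sequence of caps, and use each copy as the reference for the next. See Appendix A.6. □

The next result explains the restriction to nonnegative weights.

**Theorem 6.** *Suppose that $W\subset\mathbb R^m$ contains a nonnegative vector and a vector $u$ with $u_i>0>u_j$ for some $i,j$. Then $\inf_T\mathcal E_T(W)>0$, and hence $\mathcal R_T(W)=\Omega(T)$.*

Appendix A.7 contains the proof. One negative weight is nevertheless natural, because Bayes' rule divides out a prior that the experts have counted repeatedly [3]. Suppose that each draw includes a further positive forecast $p^0$, which may be random, and that

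$$\Pr(Y=y\mid p^0)=p^0(y),\qquad \Pr(Y=y\mid p^0,p^i)=p^i(y).\tag{7}$$

Replace the pool by $p_w\propto (p^0)^{1-\|w\|_1}\prod_{i\ge1}(p^i)^{w_i}$.

**Theorem 7.** *In this model, Theorems 1 and 5 remain valid whenever $B\ge1$.*

The proof is in Appendix A.8.

## 4 Discussion and related work

We compare the results with the closest work on pooling and on logistic regression.

### 4.1 Pooling of calibrated experts

The protocol is due to Neyman and Roughgarden [11], as is the use of calibration to bound the probability of large losses. On the simplex, they prove regret $O(\sqrt T\ln T)$ for a mirror descent algorithm. They also prove an $\Omega(\sqrt T)$ lower bound for mirror descent with a constant step size. Theorem 1 applies to all compact convex sets of nonnegative weights, and its lower bound covers all algorithms. Its exponent is below $1/2$ for every such set, however strongly extremized.

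### 4.2 Relation to logistic regression

Hazan, Koren and Levy [8] study proper logistic regression with bounded features, parameter radius $D$ and $T=O(e^D)$. Up to powers of $D$, they find regret $T^{1/3}$ in dimension one and $\sqrt T$ in higher dimensions. Our hard instances borrow their use of the nearly linear part of the logistic loss. For $b<1$, we also borrow their cancellation of its slope by examples of small margin.

Their one-dimensional problem corresponds to a segment through the origin. Here the weight set is fixed and the features are unbounded, so the probability of a large feature must be traded against its size. This produces the continuum of exponents and the dependence on $b$. Improper methods can avoid polynomial regret in logistic regression [5], but they do not commit to a weight vector before seeing the reports.

### 4.3 Exponential weights

Playing the mean of continuous exponential weights comes from Hazan, Agarwal and Kale [7], and the volume argument from Blum and Kalai [2]. Constant regret against a reference, obtained by giving it almost all of the prior mass, appears in [4, 12]. Those results pay about $\sqrt T$ against the other comparators. Theorem 5 needs the smaller cost in (4).

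## 5 Examples

Table 1 evaluates Theorem 1 for several families with $m\ge2$.

Table 1: Minimax regret up to logarithmic factors.

| What is learned | $W$ | Regret |
|---|---|---|
| Weights with a capped total | $W_B$ | $T^{B/(2B+1)}$ |
| Weights with a fixed total | $\{w\ge0:\sum_iw_i=B\}$ | $T^{B/(2B+1)}$ |
| A discount for each factor of a product | $[0,1]^m$ | $T^{m/(2m+1)}$ |
| One common extremizing factor | $\{\theta\mathbf 1/m:1\le\theta\le B\}$, $B>1$ | $T^{1/3}$ |
| The weight of one expert added to $k\ge1$ others | $\{e_1+\dots+e_k+\theta e_{k+1}:0\le\theta\le1\}$ | $T^{k/(2k+1)}$ |
| The temperature of one expert | $\{\theta e_1:0\le\theta\le B\}$ | $O(\ln T)$ |

For the one-parameter model of [13], increasing the cap does not change the exponent. The exponent does increase with the total weight when the relative weights must be learned.

## 6 Conclusion

We determined the minimax exponent for learning any compact convex family of logarithmic pools with nonnegative weights and calibrated experts. It is the same for adaptive and i.i.d. data, and a cap on the total weight need not be known in advance. We have not determined the exact logarithmic factors or the optimal dependence on $m$ and $n$.

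## A Proofs of Section 3

### A.1 Tail, truncation and volume bounds

Calibration gives $\mathbb E_t[1/p^i_t(Y_t)]=n$ for each $i$, so $\mathbb E_te^{A_t}\le mn$. For $w\ge0$,

$$e^{\ell_t(w)}=\sum_y\prod_i\Big(\frac{p^i_t(y)}{p^i_t(Y_t)}\Big)^{w_i}\le n\,e^{\|w\|_1A_t}.$$

This proves (3). It follows that $\Pr_t(A_t>s)\le mne^{-s}$ and $\mathbb E_tA_t\le\ln(mn)$.

Integrating the tail shows that any learner with $w_t\in W_B$ satisfies

$$\mathbb E\sum_{t\le T}(\ell_t-\bar\ell_t)(w_t)\le\ln n+B\ln(mnT)+B\le2L.\tag{8}$$

Since $\ell_t\ge\bar\ell_t$, its expected regret is at most $\mathbb E\max_W\bar R_T+2L$.

Let $u^*$ maximize $\bar R_T$ on $W$. The set $(1-1/T)u^*+W/T$ has $\mu$-measure at least $T^{-m}$. On this set, convexity gives $\bar\ell_t(u)\le\bar\ell_t(u^*)+L/T$. Hence

$$\int e^{\eta\bar R_T}d\mu\ge T^{-m}\exp\big(\eta(\max_W\bar R_T-L)\big).\tag{9}$$

### A.2 Proof of Theorem 2

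Let $U_t=\rho_t(W)$. We show that $V_t+U_t$ is a supermartingale.

Fix $t$. Let $\langle\cdot\rangle$ denote the average over $u$ under the normalization of $V_{t-1}\delta_{\tilde w_t}+\rho_{t-1}$, and put $q=U_{t-1}/(V_{t-1}+U_{t-1})$. Suppose that the round is regular, and use the notation of Lemma 1 with $w=w_t$.

Since $w_t=\langle u\rangle$, we have $\langle r\rangle=0$ and $\langle f\rangle=-\langle\Gamma\rangle$. Also $|\eta f|\le\kappa\le1$, so

$$\langle e^{\eta f}\rangle\le1-\eta\langle\Gamma\rangle+\eta^2\langle f^2\rangle.\tag{10}$$

If $\pi\ge3\kappa$, then (2) gives $\Gamma\ge\eta f^2$, and the right side of (10) is at most $1$.

For any value of $\pi$, convexity gives $f(\tilde w_t)\le qL$, because $w_t=(1-q)\tilde w_t+q\bar u$ for some $\bar u\in W$. Since $f\le L$ on $W$, the positive part of $f$ satisfies $\langle f_+\rangle\le2qL$. Therefore

$$\langle f^2\rangle\le L\langle|f|\rangle=L\big(2\langle f_+\rangle+\langle\Gamma\rangle\big)\le4qL^2+L\langle\Gamma\rangle.$$

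Substituting into (10), using $\eta L\le1$, and combining the two bounds, we obtain

$$\langle e^{\eta f}\rangle\le1+4\kappa^2q\,\mathbb 1\{\pi<3\kappa\}.\tag{11}$$

By (3), $\Pr_t(\pi<3\kappa)\le mn(3n\kappa)^{1/B}$. Since $2+1/B=1/\gamma(B)$,

$$4\kappa^2mn(3n\kappa)^{1/B}=\frac{4m}{9n}(3n\kappa)^{2+1/B}=\frac4{9nT}\le\frac1{3T}.$$

Let $U_t'=U_t/(1-1/T)$ be the mass before discounting. In an irregular round, $V_t=V_{t-1}$ and $U_t'=U_{t-1}$. Thus (11) gives

$$\mathbb E_t[V_t+U_t']\le V_{t-1}+U_{t-1}+\frac{U_{t-1}}{3T}.$$

Discounting removes $U_t'/T\ge e^{-\kappa}U_{t-1}/T\ge U_{t-1}/(3T)$. This proves the supermartingale property, so $\mathbb E[V_T+U_T]\le1+\eta\le2$.

Jensen's inequality gives $\mathbb E\ln V_T\le\eta$, which is the first claim in (4). For the second claim, (9) and $(1-1/T)^T\ge1/4$ give

$$U_T\ge\frac{\eta}{4T^m}\exp\big(\eta(\max_W\bar R_T-L)\big),$$

and we use $\mathbb E\ln U_T\le\ln2$. Finally, $1/\eta=O(T^{\gamma(B)}\ln T)$, so (8) gives the regret bound. □

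### A.3 Proof of Theorem 3

Let $\Phi_t=\int e^{\eta\bar R_t}d\mu$, and let $\langle\cdot\rangle$ average over $\theta$ under the measure proportional to $e^{\eta\bar R_{t-1}}\mu$. Irregular rounds do not change $\Phi_t$. In a regular round, $|\eta f|\le\kappa\le1/2$, so

$$\Phi_t/\Phi_{t-1}=\langle e^{\eta f}\rangle\le1+\eta\langle f+\eta f^2\rangle\le1+\eta\langle\psi(f)\rangle.$$

Let $g$ be the derivative of $\theta\mapsto\ell_t(w^0+\theta v)$ at $\theta_t$. Then $r=g(\theta_t-\theta)$ and $f=r-\Gamma$.

*Case $g\ge0$.* The function $\psi$ is increasing and positively homogeneous. Hence $\psi(f)\le\psi(r)=g\,\psi(\theta_t-\theta)$, and (6) gives $\Phi_t\le\Phi_{t-1}$.

*Case $g<0$.* Let $\tilde\psi(z)=z-\kappa|z|$. Its slopes are at least $1/2$, and $\tilde\psi(r)=g\,\psi(\theta_t-\theta)$. By (2),

$$\psi(f)=\tilde\psi(f)+2\kappa|f|\le g\,\psi(\theta_t-\theta)+2\kappa|f|-\frac{\pi f^2}{6L}.$$

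The first term on the right averages to zero. The other two sum to at most

$$\min\{2\kappa L,\ 6\kappa^2L/\pi\}\le6\kappa L(\kappa/\pi)^{1/\beta'},$$

where we used $\beta'\ge1$. Since $g<0$ and $\theta_t\ge0$, convexity and (3) give

$$\ln(1/\pi)=\ell_t(w_t)\le\ell_t(w^0)\le\ln n+\beta'A_t.$$

Thus $\Phi_t/\Phi_{t-1}\le1+6\kappa^2(n\kappa)^{1/\beta'}e^{A_t}$.

This last bound therefore holds in every round. Taking expectations gives

$$\mathbb E_t\Phi_t\le\Big(1+\frac{6m}{n}(n\kappa)^{2+1/\beta'}\Big)\Phi_{t-1}\le\Big(1+\frac1T\Big)\Phi_{t-1}.$$

Hence $\mathbb E\Phi_T\le e$. By (8), (9) and Jensen's inequality, the expected regret is at most $3L+(1+m\ln T)/\eta$. □

### A.4 Proof of Theorem 4

Since $W$ does not lie on an axis, two coordinates are positive throughout its relative interior. We label them $1$ and $2$. Let $\lambda(z)=\ln(1+e^{-z})$. We will use

$$-z\le\lambda(z)\le-z+e^z,\qquad\lambda'(z)=-\frac1{1+e^z},\qquad0\le\lambda''(z)\le e^z.\tag{12}$$

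#### A.4.1 Completion to a calibrated law

**Lemma 2.** *Let $\nu$ be a finitely supported measure on $\mathbb R^m$. Let $S\ge1$, $\xi\in(0,1]$ and $h:\mathbb R^m\to[-1,1]$ satisfy*

$$\sum_i\int(1+e^{-x_i})\,d\nu\le S,\qquad\int h\,d\nu=0,\qquad5mT\xi^2\int h^2d\nu\le1.$$

*Put $G(w)=\int\lambda(w\cdot x)\,d\nu$ and $H(w)=\int h(x)\lambda(w\cdot x)\,d\nu$. If $u_+,u_-\in W$ have positive first and second coordinates, then $\mathcal E_T(W)\ge\Delta/(28S)$, where*

$$\Delta=\xi\big(H(u_-)-H(u_+)\big)-\big(G(u_+)+G(u_-)-2\min_WG\big).$$

*Proof.* Divide $\nu$ by $7S$. This preserves the conditions on $h$ and divides $\Delta$ by $7S$. It therefore suffices to prove $\mathcal E_T(W)\ge\Delta/4$ when $\sum_i\int(1+e^{-x_i})d\nu\le1/7$.

*Binary laws.* First let $n=2$. Draw a vector $x\in\mathbb R^m$ and an independent uniform outcome $Y$. Let expert $i$ assign probability $1/(1+e^{-x_i})$ to $Y$. The loss is then $\lambda(w\cdot x)$.

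Expert $i$ reports log odds $z$ for outcome $1$ exactly when $(Y,x_i)$ equals $(1,z)$ or $(2,-z)$. For finitely supported $x$, this expert is therefore calibrated if

$$\Pr(x_i=-z)=e^{-z}\Pr(x_i=z)\quad\text{for all }z.$$

This holds whenever the law of $x_i$ is a nonnegative combination of measures $\delta_z+e^{-z}\delta_{-z}$.

*Construction.* For $\sigma\in\{-1,0,1\}$, put $\nu_\sigma=(1+\sigma\xi h)\nu$. Let $j(1)=2$, and let $j(i)=1$ for $i\ne1$. Given $M>0$, define a law $P_\sigma$ of the vector by adding the following masses.

1. Each $x$ in the support of $\nu$ receives mass $\nu_\sigma(x)$.
2. For each such $x$ and each $i$, the point $x_ie_i+Me_{j(i)}$ receives mass $3\nu(x)-\nu_\sigma(x)$. The point $-x_ie_i+Me_{j(i)}$ receives mass $3\nu(x)e^{-x_i}$.
3. For $j=1,2$, the point $-Me_j$ receives mass $e^{-M}c_j$. Here $c_j$ is the total mass assigned in step 2 by indices $i$ with $j(i)=j$.
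4. The origin receives the remaining mass $c_0$.

The first three steps use mass at most $1/7+3/7+3/7=1$. Since $\int h\,d\nu=0$, the numbers $c_0,c_1,c_2$ do not depend on $\sigma$.

Apart from additional mass at zero, coordinate $i$ has law

$$\sum_x3\nu(x)\big(\delta_{x_i}+e^{-x_i}\delta_{-x_i}\big)+c_i\big(\delta_M+e^{-M}\delta_{-M}\big),$$

where $c_i=0$ for $i>2$. Thus each $P_\sigma$ defines a calibrated law.

*Separation.* Let $F_\sigma$ be the risk under this law. Since losses are nonnegative,

$$F_\sigma(w)\ge G(w)+\sigma\xi H(w)+c_0\ln2\qquad(w\in W).$$

At $w=u_\pm$, the difference between the two sides tends to zero as $M\to\infty$. Indeed, the losses in step 2 tend to zero, and step 3 contributes $O(Me^{-M})$. Consequently,

$$\min_W(F_1+F_{-1})-F_1(u_+)-F_{-1}(u_-)\ge\Delta-o(1).\tag{13}$$

*Indistinguishability.* Only the masses in step 1 and the first masses in step 2 depend on $\sigma$. Merging coinciding points cannot increase the $\chi^2$ divergence, so

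$$\chi^2(P_{\pm1}\|P_0)\le\Big(1+\frac m2\Big)\xi^2\int h^2d\nu\le\frac1{5T}.$$

The total variation distance between $P_{\pm1}^{\otimes T}$ and $P_0^{\otimes T}$ is thus at most $\frac12\sqrt{e^{1/5}-1}<\frac14$. Hence the laws of the observed samples under $P_1$ and $P_{-1}$ have a common part of mass at least $1/2$.

Both excess risks are nonnegative, and by (13) their sum is at least $\Delta-o(1)$ at every point of $W$. Integrating over the common part shows that every estimator has expected excess risk at least $(\Delta-o(1))/4$ under one of the two laws. Let $M\to\infty$.

*More outcomes.* For $n>2$, fix $M$. Independently with probability $\zeta$, replace the outcome by a uniform element of $\{3,\dots,n\}$. Multiply each binary report by $1-\zeta$, and assign $\zeta/(n-2)$ to each new outcome. This preserves calibration and does not increase total variation.

The new risk is at least $(1-\zeta)F_\sigma$ on $W$. At $u_\pm$ it tends to $F_\sigma(u_\pm)$ as $\zeta\to0$, because the total weight is positive and the new outcomes contribute $O(\zeta\ln(1/\zeta))$. So (13) persists if we let $\zeta\to0$ before $M\to\infty$. □

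#### A.4.2 The hard instances

Set

$$\varepsilon=(T\ln^{2\beta+3}T)^{-1/(2\beta+1)},\qquad a=\ln(1/\varepsilon),\qquad\xi=(10mT\varepsilon)^{-1/2}.$$

For large $T$ we have $a\asymp\ln T$, $a\ge1$, $\varepsilon a\le1$ and $\xi\le1$. Moreover,

$$\xi\varepsilon\asymp\sqrt{\varepsilon/T}\ge\frac{T^{\gamma(\beta)-1}}{\ln^{3/2}T},\qquad\varepsilon^{1+\beta}=\frac{\sqrt{\varepsilon/T}}{\ln^{\beta+3/2}T}.\tag{14}$$

Take $w^{\rm top}\in W$ with total weight $B$, and take $w^{\rm c}$ in the relative interior of $W$. Each case below specifies a nonzero direction $v$ parallel to $W$. Fix $\tau>0$ such that $w^{\rm c}\pm\tau v$ lie in the relative interior, and put

$$w^*=\Big(1-\frac1a\Big)w^{\rm top}+\frac1aw^{\rm c},\qquad u_\pm=w^*\pm\frac\tau av.$$

The points $u_\pm$ belong to $W$ and have positive first and second coordinates. They also satisfy

$$e^{-a\|u_\pm\|_1}\le e^B\varepsilon^B.\tag{15}$$

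**Case 1: $\dim W\ge2$, or $W$ is a segment with $b=B$.** Here $\beta=B$, and we can choose $v$ with $\sum_iv_i=0$. Put $s^*=\|w^*\|_1=\|u_\pm\|_1$. Define $\nu$ and $h$ by the following three atoms.

| Point | Mass | $h$ |
|---|---|---|
| $-a\mathbf 1+v$ | $\varepsilon$ | $1$ |
| $-a\mathbf 1-v$ | $\varepsilon$ | $-1$ |
| $\mathbf 1$ | $\omega=2\varepsilon a(1+e^{s^*})$ | $0$ |

Since $\varepsilon e^a=1$ and $\int h^2d\nu=2\varepsilon$, Lemma 2 applies with $S=O(1)$.

Let $G_0(s)=2\varepsilon as+\omega\lambda(s)$. This function is convex, and its derivative vanishes at $s^*$. By (12), $G(w)\ge G_0(\|w\|_1)\ge G_0(s^*)$ on $W$. By (12) and (15),

$$G(u_\pm)\le G_0(s^*)+C\varepsilon^{1+B},\qquad H(u_\pm)=-2\varepsilon\,u_\pm\cdot v+O(\varepsilon^{1+B}).$$

Therefore, by (14), for large $T$,

$$\Delta\ge\frac{4\tau\|v\|_2^2\,\xi\varepsilon}{a}-C\varepsilon^{1+\beta}\ge\frac{c\sqrt{\varepsilon/T}}{\ln T}.$$

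**Case 2: $W$ is a segment with $b<B$.** Use the parametrization and direction in (5), and let $\theta^*$ correspond to $w^*$. Since $w^0$ has the least total weight on the line within the orthant, some coordinate $k$ has $w^0_k=0$ and $v_k>0$. For $w=w^0+\theta v$, we have

$$w\cdot\mathbf 1=b+\theta,\qquad w_k/v_k=\theta.$$

Set $(g,a')=(1,\ln(1/(\varepsilon a)))$ if $b\ge1$, and $(g,a')=(\varepsilon a,0)$ if $b<1$. In both cases, $g\le1$, $a'\ge0$ and $ge^{-a'}=\varepsilon a$. Define

$$x'=-a'\mathbf 1+\frac{a'+g}{v_k}e_k,\qquad z(\theta)=w\cdot x'=-a'b+g\theta.$$

Use the following atoms.

| Point | Mass | $h$ |
|---|---|---|
| $-a\mathbf 1$ | $\varepsilon$ | $-1$ |
| $0$ | $\varepsilon$ | $1$ |
| $x'$ | $\omega=e^{-a'}(1+e^{z(\theta^*)})$ | $0$ |

On $I$ we have $z(\theta)\le-a'b+B$, so $\omega\le Ce^{-a'}$. Every coordinate of $x'$ is at least $-a'$. Thus Lemma 2 again applies with $S=O(1)$.

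Let

$$G_0(\theta)=\varepsilon a(b+\theta)+\varepsilon\ln2+\omega\lambda(z(\theta)).$$

This function is convex, and $G_0'(\theta^*)=\varepsilon a-ge^{-a'}=0$. On $I$, (12) gives

$$G_0''\le Cg^2e^{-a'(1+b)}=C(\varepsilon a)^{1+\max\{b,1\}}.$$

We have $G\ge G_0$ on $W$, and (15) gives $G-G_0\le C\varepsilon^{1+B}$ at $u_\pm$. Since $\beta=\min\{B,\max\{b,1\}\}$, it follows that

$$G(u_\pm)-\min_WG\le C(\varepsilon a)^{1+\beta}.$$

The function $s\mapsto\lambda(-s)$ has slope at least $1/2$ for $s\ge0$, and $a\|u_+\|_1-a\|u_-\|_1=2\tau$. Hence $H(u_-)-H(u_+)\ge\tau\varepsilon$. By (14), for large $T$,

$$\Delta\ge\tau\xi\varepsilon-C(\varepsilon a)^{1+\beta}\ge c\sqrt{\varepsilon/T}.$$

In both cases, Lemma 2 and (14) prove the theorem. □

### A.5 Proof of Theorem 1

Suppose that $\beta>0$. The first two inequalities are Theorem 4 and (1). If $\beta=B$, the upper bound is Theorem 2. Otherwise, $W$ is a segment with $\beta=\max\{b,1\}<B$, and Theorem 3 applies.

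If $W$ is a point, the regret is zero. It remains to treat a nondegenerate segment $W=\{\theta e_1:\theta\in I\}$. Always play the point $\theta^*\in I$ nearest to $1$.

Let $Z(\theta)=\ln\sum_yp^1(y)^\theta$. This function is convex, and $Z(1)=0$. For $\theta\in I$, the difference $d=\theta-\theta^*$ satisfies $d(\theta^*-1)\ge0$. Calibration and convexity give

$$\ln\mathbb E_t\big[e^{\ell(\theta^*e_1)-\ell(\theta e_1)}\mid p^1\big]=\big(Z(1+d)-Z(1)\big)-\big(Z(\theta^*+d)-Z(\theta^*)\big)\le0.$$

So the untruncated regret $R_T(\theta)$ against $\theta e_1$ satisfies $\mathbb E\int e^{R_T}d\mu\le1$. The argument for (9), with (3) in place of the bound $L$, gives

$$\max_IR_T\le\ln\Big(T\int e^{R_T}d\mu\Big)+\frac1T\sum_t(\ln n+BA_t).$$

The expected regret is therefore at most $\ln T+\ln n+B\ln(mn)$. □

### A.6 Proof of Theorem 5

Let $K=\lceil\ln^2T\rceil$ and $B_k=k/\ln T$. Learner $0$ always plays $0$. For $1\le k\le K$, learner $k$ runs the algorithm of Theorem 2 on $W_{B_k}$, with the current weights of learner $k-1$ as its reference. We play the weights of learner $K$.

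All these weights are functions of past observations, so (4) holds for every learner. The truncated losses do not depend on $k$.

Suppose that $B\le\ln T$, and let $k=\lceil B\ln T\rceil$. Then $B\le B_k\le B+1/\ln T$. Since $\gamma$ is $1$-Lipschitz, $T^{\gamma(B_k)}\le eT^{\gamma(B)}$. The expected regret against $W_B$ is at most the sum of three terms.

1. The truncation cost (8) of learner $K$ is $O(\ln^2T)$.
2. The expected truncated loss of learner $K$ exceeds that of learner $k$ by at most $K-k$, by the first inequality in (4).
3. The expected truncated regret of learner $k$ is at most $C(m,n,B)T^{\gamma(B)}\ln^2T$, by the second inequality in (4).

If $B>\ln T$, then $T<e^B$. By (3), our expected total loss is then bounded by a constant depending only on $m,n,B$. □

### A.7 Proof of Theorem 6

In the laws below, $Y$ is uniform and each expert reports the posterior given its own signal. The laws are therefore calibrated. A *$\zeta$-noisy copy* of $Y$ equals $Y$ with probability $1-\zeta$, and is otherwise uniform on the other outcomes.

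Under $P$, the signal of expert $j$ equals $Y$ with probability $2/(n+1)$, and equals each other outcome with probability $1/(n+1)$. When this signal is correct, expert $i$ receives a $\zeta$-noisy copy of $Y$. Otherwise expert $i$ receives a blank. All other experts always receive blanks. By symmetry, a blank produces the uniform report.

When the signal of $j$ is wrong, the loss is $\ln(n-1+2^{w_j})$. The other draws contribute $o(1)$ to $F_P(u)$ as $\zeta\to0$, because $u_i>0$. Thus

$$F_P(w)\ge\frac{n-1}{n+1}\ln n\quad\text{if }w_j\ge0,\qquad F_P(u)\to\frac{n-1}{n+1}\ln(n-1+2^{u_j}).$$

Fix $\zeta$ small enough that every $w\in W$ with $w_j\ge0$ has excess risk at least some $c>0$. An estimator with $\hat w_j\ge0$ almost surely under $P^{\otimes T}$ has expected excess risk at least $c$.

For any other estimator, there is $\tau>0$ such that $\hat w_j\le-\tau$ with probability at least $\tau$ under $P^{\otimes T}$. Under a second law $Q$, let expert $j$ receive a $\zeta'$-noisy copy of $Y$, with $\zeta'<1/2$, and let all others receive blanks. If $w_j\le-\tau$, then

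$$F_Q(w)\ge\frac\tau2\ln\frac{1-\zeta'}{\zeta'}.$$

The law $(P+Q)/2$ is calibrated, and its $T$-fold product dominates $2^{-T}P^{\otimes T}$. The estimator's expected risk under this law therefore tends to infinity as $\zeta'\to0$. By (3), the risk of a fixed nonnegative vector in $W$ stays bounded. So this estimator has infinite worst-case excess risk. The regret claim follows from (1). □

### A.8 Proof of Theorem 7

A uniform $p^0$ recovers the original model, so the lower bounds carry over. For the upper bounds, define

$$\Lambda_i(y)=\frac{p^i(y)\,p^0(Y)}{p^0(y)\,p^i(Y)},\qquad D=\max_{i,y}\ln\Lambda_i(y)\ge0,\qquad A=D+\ln\frac1{p^0(Y)}.$$

By (7), the law of $p^i$ given $p^0$ and $Y=y'$ has density $p^i(y')/p^0(y')$ with respect to its law given $p^0$. Hence

$$\mathbb E[\Lambda_i(y)\mid p^0,Y]=\mathbb E[p^i(y)/p^0(y)\mid p^0]=1.$$

It follows that $\mathbb E[e^D\mid p^0,Y]\le mn$ and $\mathbb Ee^A\le mn^2$. Moreover, for $w\ge0$,

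$$e^{\ell(w)}=\sum_y\frac{p^0(y)}{p^0(Y)}\prod_i\Lambda_i(y)^{w_i}\le\frac{e^{\|w\|_1D}}{p^0(Y)}\le e^{\max\{1,\|w\|_1\}A}.$$

Thus (3) holds with $m$ replaced by $mn$ and $\|w\|_1$ replaced by $\max\{1,\|w\|_1\}$. The proofs of Theorems 2 and 3 use (3) only with the total weight bounded by $B$ or by $\beta'$, and both are at least one. Lemma 1 is unchanged, because the pools still form an exponential family with natural parameter $w$. Both proofs therefore apply with $mn$ in place of $m$ in the truncation level and the tuning.

For a segment on an axis, repeat Appendix A.5 conditionally on $(p^0,p^1)$, with $Z(\theta)=\ln\sum_yp^0(y)^{1-\theta}p^1(y)^\theta$. For Theorem 5, repeat Appendix A.6 with $B_k=1+k/\ln T$, and compare with the first $k\ge1$ such that $B_k\ge B$. □
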